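\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cC}{\mathcal{C}}

\title{Second-order Momentum with Memory is Optimal for Every Critical Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hessian-corrected momentum finds an $\eps$-critical point of a non-convex objective with $O(\eps^{-3})$ stochastic gradients and Hessian-vector products, which is optimal in the worst case. We identify the geometric quantity that this cost measures. Let $P_F(\delta,r)$ be the largest number of $\delta$-critical points of $F$ that are $r$ apart in position and $\delta r$ apart in value. We give an algorithm that uses $\tilde O(\sup_{\delta\ge\eps,\,r\le1}P_F(\delta,r)r^2/\delta^2)$ oracle calls on every smooth objective, in any dimension, without knowing $P_F$. We prove that this bound is optimal for every such profile, up to an arbitrarily small power of $\eps$. When $P_F(\delta,r)=O(r^{-k})$ and the Hessian is Lipschitz, the optimal exponent of $1/\eps$ is $2$ for $1\le k\le2$, is $1+k/2$ for $2\le k\le3$, and is $3-1/(k-1)$ for $k\ge3$.
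\end{abstract}

\section{Introduction}

Estimating one gradient to accuracy $\eps$ takes about $\eps^{-2}$ samples. Finding a point whose gradient has norm at most $\eps$ can be much more expensive. With stochastic gradients alone it takes $\eps^{-4}$ samples \cite{acdfsw}, or $\eps^{-3.5}$ if the Hessian is Lipschitz \cite{acdfss,cm}. Stochastic Hessian-vector products reduce this to $\eps^{-3}$ \cite{acdfss}. Tran and Cutkosky \cite{tc} obtained that rate with SGDHess, which adds a single Hessian term to the momentum update. The exponent $3$ cannot be improved in the worst case, even with derivatives of higher order \cite{acdfss}.

The worst case does not tell us which objectives cost $\eps^{-3}$, which cost $\eps^{-2}$, or how much second-order information is worth on a given landscape. Faster rates are known under convexity or gradient domination. Those assumptions exclude the long, nearly flat stretches that make non-convex problems hard.

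The Hessian correction suggests an approach to general objectives. It transports a gradient estimate from one point to another, and over a distance $r$ this costs only $r^2/\eps^2$ samples. SGDHess always transports from the previous iterate. One could instead transport from any point visited earlier. The cost should then depend on how much space the nearly flat region occupies, rather than on how long the path through it is. We show that this idea gives a formula for the sample complexity, and that the formula is tight.

\subsection{Contributions}

We introduce MemHess, a form of Hessian-corrected momentum that stores its estimates in a hierarchy of nets. On every smooth objective $F$ it uses $\tilde O(\cC_F(\eps))$ oracle calls, where
\begin{equation}\label{eq:C}
\cC_F(\eps)=\sup_{\delta\ge\eps,\ 0<r\le1}P_F(\delta,r)\,\frac{r^2}{\delta^2}
\end{equation}
(Theorem \ref{thm:upper}). The bound is non-asymptotic, has no explicit dependence on the dimension, and is never worse than $\tilde O(\eps^{-3})$.

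Our main result is that (\ref{eq:C}) is the best possible bound in terms of this profile. For \emph{every} $F$, there are objectives with no larger profile on which every randomized algorithm needs nearly $\cC_F(\eps)$ calls (Theorem \ref{thm:lower}). The algorithm may see all derivatives and may reuse samples. The proof uses a new hierarchical construction that folds a long hidden descent into as little space as smoothness permits.

For profiles $P_F(\delta,r)=O(r^{-k})$, these theorems give the exponents in Table \ref{tab}. No finite $k$ requires $\eps^{-3}$ calls. For $k\le2$, finding a critical point is as cheap as estimating one gradient, up to logarithms. At $k=2$, second-order information can lower the cost from $\eps^{-4}$ to $\eps^{-2}$, which is twice its worst-case gain in the exponent.

\begin{table}[h]
\centering
\caption{Exponent of $1/\eps$ when $P_F(\delta,r)=O(r^{-k})$ (Theorem \ref{thm:dim}).}\label{tab}
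\begin{tabular}{llccc}
\toprule
Smoothness & Oracle & $1\le k\le2$ & $2\le k\le3$ & $k\ge3$\\
\midrule
Lipschitz gradient and Hessian & second-order (tight) & $2$ & $1+\frac k2$ & $3-\frac1{k-1}$\\
 & gradient (lower bound) & $2+\frac k2$ & $2+\frac k2$ & $3.5$\\
\midrule
Lipschitz gradient & second-order (tight) & $2$ & $3-\frac1{k-1}$ & $3-\frac1{k-1}$\\
 & gradient (lower bound) & $2+k$ & $4$ & $4$\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{sec:alg} presents the algorithm, Section \ref{sec:lower} proves its optimality, and Section \ref{sec:dim} derives the table. The hard instances are built in the Appendix.

\subsection{Related works}

Tracking gradients with Hessian-vector products \cite{shen,acdfss,tc,ransom} is closely related to recursive variance reduction \cite{spider,storm}. We take from \cite{shen} the device of evaluating the Hessian at a random point of a segment. Nested reference points appear in \cite{snvrg}, where they are refreshed on a schedule in time. Ours are organized in space and are never discarded. The data structure resembles a navigating net \cite{kl}, and its analysis is a chaining argument \cite{dudley}.

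The rate $\tilde O(\eps^{-2})$ is known for convex objectives \cite{foster}. Corresponding rates for variance reduction are known under global and local gradient domination \cite{pager,masiha}. In fixed dimension, global search can outperform descent; see \cite{bm,sunbao} for exact oracles. Our profile is inspired by the zooming dimension of Lipschitz bandits \cite{ksu}, which counts near-optimal points, and by Yomdin's entropy of near-critical values \cite{yomdin}. We require separation in position and in value simultaneously.

Our lower bound uses three established ideas: chains of hidden directions, random rotations \cite{cdhs}, and an oracle that rarely reveals the next direction \cite{acdfsw,acdfss}. A worst-case $\tilde\Omega(\eps^{-3})$ bound with sample reuse is proved in \cite{reuse}. The new task here is to control the near-critical set of the hard instance at all scales. Our construction is in the spirit of Whitney's function that is not constant on a connected set of critical points \cite{whitney}.

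\subsection{Problem setup}

Let $F(x)=\E_z[f(x,z)]$ be twice continuously differentiable on $\R^d$, and let $x_1$ be given. An oracle call draws $z$ and returns $\nabla f(x,z)$ and $\nabla^2f(x,z)w$, which are unbiased for $\nabla F(x)$ and $\nabla^2F(x)w$. As in \cite{tc}, we assume that for all $x,y,w$,
\begin{align}
F(x_1)-\inf F\le\Delta,\qquad\|\nabla F(x)-\nabla F(y)\|&\le L\|x-y\|,\label{a:F}\\
\E\|\nabla f(x,z)-\nabla F(x)\|^2&\le\sigma_G^2,\label{a:G}\\
\E\|(\nabla^2f(x,z)-\nabla^2F(x))w\|^2&\le\sigma_H^2\|w\|^2.\label{a:H}
\end{align}
We say that $F$ has \emph{order} $m=2$ if it satisfies (\ref{a:F}). It has order $m=3$ if, in addition, $\nabla^2F$ is $\rho$-Lipschitz. The latter is the setting of \cite{tc}. Put $\sigma=\max\{\sigma_G,\sigma_H+L\}$; rescaling $x$ makes the two entries equal.

A point is $\delta$-\emph{critical} if $\|\nabla F(x)\|\le\delta$. The \emph{critical profile} $P_F(\delta,r)$ is the largest size of a set of $\delta$-critical points in $\{F\le F(x_1)\}$ in which every two distinct points satisfy
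\[
\|x-y\|>r\qquad\text{and}\qquad|F(x)-F(y)|>\delta r.
\]
The second condition means that a manifold of minimizers counts once, whatever its dimension. Gradient descent reaches a $\delta$-critical point, and the values lie in an interval of length $\Delta$. Therefore
\begin{equation}\label{eq:trivial}
1\le P_F(\delta,r)\le1+\frac{\Delta}{\delta r}.
\end{equation}

\section{Hessian-corrected momentum with memory}\label{sec:alg}

Apart from clipping, the SGDHess update is
\[
\hat g_t=(1-\alpha)\big(\hat g_{t-1}+\nabla^2f(x_t,z_t)(x_t-x_{t-1})\big)+\alpha\nabla f(x_t,z_t).
\]
Keeping the error below $\eps$ takes about $\eps^{-2}$ samples per unit of distance travelled. The path can have length $\Delta/\eps$, which explains the exponent $3$.

Suppose instead that we have stored an estimate of $\nabla F(y)$ at some point $y$ near $x$. For $q$ uniform on $[0,1]$, let
\[
D(x,y)=\nabla^2f(y+q(x-y),z)(x-y).
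\]
This vector has mean $\nabla F(x)-\nabla F(y)$ and second moment at most $\sigma^2\|x-y\|^2$. We keep one list of stored points for each dyadic radius and each dyadic accuracy. A point is added to a list only if no point already there is within that radius. Its estimate is then transported from the next coarser list.

To average samples we use the geometric median of means \cite{minsker}. If $\E\|X-\E X\|^2\le v^2$, this estimator uses $O((1+v^2/\tau^2)\log(2/\beta'))$ independent copies of $X$ and has error at most $\tau$ with probability at least $1-\beta'$, in any dimension. We denote it by $\textsc{Mean}(X,v,\tau)$. Its $n$th invocation uses $\beta'=\beta/(2n^2)$.

\begin{algorithm}
\caption{Hessian-corrected Momentum with Memory (\textbf{MemHess})}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $x_1,\eps,\sigma,L,\beta$. Let $\bar\delta=2^i\eps$ lie in $[\sigma,2\sigma)$. All lists $\mathcal N_{\delta,j}$ start empty.
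\FOR{$t=1,2,\dots$}
\STATE Compute $g\leftarrow\textsc{Estimate}(x_t,\delta)$ for $\delta=\bar\delta,\bar\delta/2,\dots,\eps$, stopping as soon as $\|g\|>\delta/2$.
\STATE If this never happens, return $x_t$. Otherwise set $x_{t+1}\leftarrow x_t-g/(2L)$.
\ENDFOR
\STATE
\STATE \textbf{Procedure} $\textsc{Estimate}(x,\delta)$:
\STATE $J\leftarrow\lceil\log_2(16\sigma/\delta)\rceil$ and $\tau\leftarrow\delta/(16(J+1))$.
\FOR{$j=0,\dots,J$}
\IF{$\mathcal N_{\delta,j}$ has no entry $(y,g)$ with $\|x-y\|\le2^{-j}$}
\STATE If $j=0$, set $g\leftarrow\textsc{Mean}(\nabla f(x,z),\sigma,\tau)$.
\STATE If $j>0$, set $g\leftarrow g_{j-1}+\textsc{Mean}(D(x,y_{j-1}),2^{1-j}\sigma,\tau)$.
\STATE Add $(x,g)$ to $\mathcal N_{\delta,j}$.
\ENDIF
\STATE Let $(y_j,g_j)$ be an entry of $\mathcal N_{\delta,j}$ with $\|x-y_j\|\le2^{-j}$.
\ENDFOR
\STATE Return $g_J$.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:upper}
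Assume (\ref{a:F}), (\ref{a:G}), (\ref{a:H}) and $\eps\le\sigma$. Let $\Gamma=\log(2+\sigma/\eps+L\Delta/\eps^2+1/\beta)$. With probability at least $1-\beta$, Algorithm \ref{alg} returns an $\eps$-critical point after
\[
O\big(\Gamma^5\sigma^2\,\cC_F(\eps)+\Gamma\Delta/\sigma\big)
\]
oracle calls. The implied constant is absolute.
\end{Theorem}

By (\ref{eq:trivial}), $\cC_F(\eps)\le\eps^{-2}+\Delta\eps^{-3}$, so the worst-case rate is retained up to logarithms. The algorithm does not need $\Delta$, $\rho$ or $P_F$.

The proof uses two Lemmas. The first shows that each step descends at a rate comparable to the true gradient norm. The second uses this to bound the size of each list. Both hold on the event that every invocation of \textsc{Mean} succeeds, which has probability at least $1-\beta$.

\begin{Lemma}\label{lem:step}
The algorithm stops at an $\eps$-critical point within $1+16L\Delta/\eps^2$ iterations. Every step satisfies $\|\nabla F(x_t)\|>3\eps/8$ and
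\[
F(x_t)-F(x_{t+1})\ge\frac{\|g\|^2}{4L}\ge\frac25\|\nabla F(x_t)\|\,\|x_{t+1}-x_t\|.
\]
If $\delta<\bar\delta$, then $\textsc{Estimate}(x,\delta)$ is called only at $2\delta$-critical points.
\end{Lemma}

\begin{proof}
By induction on $j$, every entry of $\mathcal N_{\delta,j}$ has error at most $(j+1)\tau$. Hence \textsc{Estimate} has error at most $(J+1)\tau+L2^{-J}\le\delta/8$. If $\|g\|\le\delta/2$, the point is therefore $5\delta/8$-critical. This proves the claims about the output and about the calls.

When a step is taken, the error is less than $\|g\|/4$. Thus $\frac34\|g\|\le\|\nabla F(x_t)\|\le\frac54\|g\|$ and $\langle\nabla F(x_t),g\rangle\ge\frac34\|g\|^2$. Smoothness gives a decrease of at least $(\frac38-\frac18)\|g\|^2/L$. Since $\|g\|>\eps/2$, the remaining claims follow.
\end{proof}

\begin{Lemma}\label{lem:count}
Let $r=2^{-j}$. The number of $2\delta$-critical points stored in $\mathcal N_{\delta,j}$ is at most
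\[
1+15\sum_{\delta'\in\{\eps,2\eps,\dots,2\delta\}}P_F(\delta',r/2).
\]
\end{Lemma}

\begin{proof}
Let these points be $x_{t_1},\dots,x_{t_n}$, in order of time. They are pairwise more than $r$ apart. For $i<n$, define the $i$th \emph{piece} to be the iterates from time $t_i$ up to, but excluding, the first one farther than $r/4$ from $x_{t_i}$. The pieces are disjoint in time. The steps taken from the iterates of one piece have total length more than $r/4$.

Let $y_i$ have the smallest gradient norm in the $i$th piece. Assign the piece to the smallest $\delta'\in\{\eps,2\eps,\dots,2\delta\}$ with $\|\nabla F(y_i)\|\le\delta'$. Then $\|\nabla F(y_i)\|>3\delta'/8$. By Lemma \ref{lem:step}, the piece lowers $F$ by more than $\frac25\cdot\frac{3\delta'}8\cdot\frac r4=\frac3{80}\delta'r$.

Among the pieces assigned to $\delta'$, keep the first and every fifteenth one after it. Fourteen whole pieces of this class lie between any two kept points $y_i$, so their values differ by more than $\delta'r/2$. Their positions differ by more than $r/2$. Hence at most $P_F(\delta',r/2)$ pieces are kept.
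\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Each iteration invokes \textsc{Mean} $O(\Gamma^2)$ times, so Lemma \ref{lem:step} gives $\log(2/\beta')=O(\Gamma)$ throughout. Since $\sigma2^{-j}\ge\delta/32$, one entry of $\mathcal N_{\delta,j}$ costs $O((J+1)^2\Gamma\sigma^24^{-j}/\delta^2)$ calls.

An iteration with $\|\nabla F(x_t)\|>2\bar\delta$ uses only the accuracy $\bar\delta$, for which $J=4$. It costs $O(\Gamma)$ calls and lowers $F$ by at least $\sigma^2/(4L)\ge\sigma/4$. These iterations cost $O(\Gamma\Delta/\sigma)$ in total.

Lemma \ref{lem:count} counts all other entries. Since $1\le P_F(\delta',r/2)\le4\,\cC_F(\eps)\delta'^2/r^2$, each list has $O(\cC_F(\eps)\delta^24^j)$ of them. Each list therefore costs $O(\Gamma^3\sigma^2\cC_F(\eps))$ calls, and there are $O(\Gamma^2)$ lists.
\end{proof}

\section{Optimality for every profile}\label{sec:lower}

To compare the profiles of two objectives, we use the monotone envelope
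\[
\Lambda_F(\delta,r)=\sup_{r\le s\le1}s\,P_F(\delta,s).
\]
This is the length of the near-critical set as measured with rulers of size at least $r$. It determines our upper bound, because $\cC_F(\eps)=\sup_{\delta\ge\eps,\,r\le1}\Lambda_F(\delta,r)\,r/\delta^2$.

The lower bounds allow a stronger oracle. In each call, a randomized algorithm chooses a point and either a fresh sample or any earlier one. It receives the value and all derivatives of that sample's loss at the point. We say that a family of instances \emph{requires $N$ calls at accuracy $\eps$} if every algorithm making at most $N$ calls has, on some instance of the family, $\|\nabla F(\hat x)\|\ge4\eps$ with probability at least $1/2$. Here $\hat x$ is the output.

\begin{Theorem}\label{thm:lower}
Let $m\in\{2,3\}$ and $\zeta>0$. There are $c,C>0$, depending only on $\zeta$, with the following property. Let $F$ be any objective of order $m$ with $\Delta,L\le1$, and with $\rho\le1$ if $m=3$. Let $\eps\le1/3$. Then there is a family of instances $F'$ of order $m$, satisfying (\ref{a:F})--(\ref{a:H}) with all constants at most $C$, such that
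\[
\Lambda_{F'}(\delta,r)\le C\Lambda_F(\delta,r)\qquad\text{for all }\delta>0,\ 0<r\le1,
\]
and the family requires $c\,\eps^{\zeta}\,\cC_F(\eps)$ calls at accuracy $\eps$.
\end{Theorem}

In words, an algorithm that is told the whole profile in advance cannot improve on the exponent that MemHess attains without it.

We again use two Lemmas. The first says that many near-critical points at one scale force some at other scales. The second constructs hard instances whose profile is no larger than what is forced.

\begin{Lemma}\label{lem:thin}
Let $F$ have order $m$, and put $K=L$ if $m=2$ and $K=\rho$ if $m=3$. Let $\delta\le\delta'$. Then $P_F(\delta',s)\ge P_F(\delta,s)\,\delta/(2\delta')$. Moreover, if $\delta s\le H:=\max\{\delta'r,r^m\}$, then
\[
P_F(\delta',r)\ge\frac{P_F(\delta,s)\,\delta s}{(2+K)H}.
\]
\end{Lemma}

\begin{proof}
Sort by value a set attaining $P_F(\delta,s)$. Keeping every $\lceil\delta'/\delta\rceil$th point proves the first claim. For the second, the trapezoid rule shows that two $\delta$-critical points within distance $r$ differ in value by at most $\delta r+Kr^m\le(1+K)H$. Keep every $\lceil(1+K)H/(\delta s)\rceil$th point. The kept values differ by more than $(1+K)H\ge\delta'r$, and so the kept points are more than $r$ apart.
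\end{proof}

Taking $\delta'=\delta$ in the second claim gives
\begin{equation}\label{eq:floor}
P_F(\delta,s)s^2\le(2+K)P_F(\delta,r)r^2\qquad\text{whenever }s\le r=\delta^{1/(m-1)}.
\end{equation}
Thus radii below $\delta^{1/(m-1)}$ affect (\ref{eq:C}) by at most a constant factor.

\begin{Lemma}\label{lem:hard}
Let $m\in\{2,3\}$ and $0<\zeta<1$. There are $c,C>0$, depending only on $\zeta$, with the following property. Suppose that $\eps^{1/(m-1)}\le s\le1$, $M\ge1$ and $A:=M\eps s\le2$. Then there is a family of $C^\infty$ instances of order $m$, in dimension polynomial in $1/\eps$, satisfying (\ref{a:F})--(\ref{a:H}) with all constants at most $C$, such that for $0<r\le1$:
\begin{enumerate}
\item[(i)] $P_F(\delta,r)\le C/r$ if $\delta\le\eps$;
\item[(ii)] $P_F(\delta,r)\le C(1+A/(\delta r))$ if $\delta\ge\eps$;
\item[(iii)] $P_F(\delta,r)\le C(1+A/r^m)$ if $\delta\ge\eps$ and $r\ge s$.
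\end{enumerate}
The family requires $cM^{1-\zeta}s^2/\eps^2$ calls at accuracy $\eps$. If (\ref{a:H}) is dropped, there is such a family that requires $cM^{1-\zeta}/\eps^2$ calls.
\end{Lemma}

The instance has about $M$ bottlenecks of width $s$. At each one, the way down lies in a new direction that takes $s^2/\eps^2$ calls to discover. The difficulty is (iii). It requires the bottlenecks to form tight clusters at every scale, with no other small gradients between the clusters. The proof is in the Appendix.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We have $\cC_F(\eps)\ge\eps^{-2}\ge9$, while (\ref{eq:trivial}) shows that the terms of (\ref{eq:C}) with $\delta\ge1$ are at most $2$. By (\ref{eq:floor}), we can therefore choose $\delta_*\in[\eps,1]$ and $s\in[\delta_*^{1/(m-1)},1]$ so that $M=P_F(\delta_*,s)$ satisfies $Ms^2/\delta_*^2\ge\cC_F(\eps)/6$. By (\ref{eq:trivial}), $A=M\delta_*s\le2$, and hence $M\le2\eps^{-2}$.

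We may assume $\zeta<1$. Apply Lemma \ref{lem:hard} at accuracy $\delta_*$ with $\zeta/2$ in place of $\zeta$. The resulting family requires $c\eps^\zeta\cC_F(\eps)$ calls at accuracy $\delta_*$, and so also at accuracy $\eps$.

Since $\Lambda_F$ is non-increasing in $r$, it remains to show $rP_{F'}(\delta,r)\le C\Lambda_F(\delta,r)$. There are three cases.
\begin{itemize}
\item If $\delta\le\delta_*$, use (i) and $\Lambda_F\ge1$.
\item If $\delta\ge\delta_*$ and $r\ge s$, then (ii), (iii) and Lemma \ref{lem:thin} give
\[
P_{F'}(\delta,r)\le C\big(1+A/\max\{\delta r,r^m\}\big)\le C'P_F(\delta,r).
\]
\item If $\delta\ge\delta_*$ and $r<s$, then (ii) and the first claim of Lemma \ref{lem:thin} give
\[
rP_{F'}(\delta,r)\le C(1+A/\delta)\le C\big(1+2sP_F(\delta,s)\big)\le3C\Lambda_F(\delta,r).\qedhere
\]
\end{itemize}
\end{proof}

\section{Rates in terms of the critical dimension}\label{sec:dim}

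Say that $F$ has \emph{critical dimension at most $k$} if $P_F(\delta,r)\le K_0r^{-k}$ for some constant $K_0$, all $\delta>0$ and all $r\le1$.

\begin{Theorem}\label{thm:dim}
Let $k\ge1$ and $m\in\{2,3\}$, and define
\[
\alpha=2+\frac{\max\{k-2,0\}}{\max\{k,m\}-1},\qquad\alpha_G=2+\frac{\min\{k,m\}}{m-1}.
\]
On objectives of order $m$ and critical dimension at most $k$, Algorithm \ref{alg} uses $\tilde O(\eps^{-\alpha})$ calls. For every $\zeta>0$, this class requires $\Omega(\eps^{-\alpha+\zeta})$ calls. Without (\ref{a:H}), and in particular with a plain stochastic gradient oracle, it requires $\Omega(\eps^{-\alpha_G+\zeta})$ calls. In the lower bounds, the constants defining the class depend only on $\zeta$.
\end{Theorem}

\begin{proof}
For the upper bound we estimate (\ref{eq:C}). The terms with $\delta\ge1$ are $O(1)$ by (\ref{eq:trivial}). If $k\le2$, then $P_F(\delta,r)r^2\le K_0$, which suffices. Let $k>2$ and $\delta\le1$, and put $r_\delta=\delta^{1/(\max\{k,m\}-1)}$. For $r\ge r_\delta$ we have $P_F(\delta,r)r^2\le K_0r_\delta^{2-k}$. The same bound holds up to a constant for $r<r_\delta$. If $k\le m$ this is (\ref{eq:floor}). If $k>m$, then (\ref{eq:trivial}) gives
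\[
P_F(\delta,r)r^2\le(1+\Delta)r_\delta/\delta=(1+\Delta)r_\delta^{2-k}.
\]
Since $r_\delta^{2-k}/\delta^2=\delta^{-\alpha}$, we get $\cC_F(\eps)=O(\eps^{-\alpha})$.

For the lower bounds, apply Lemma \ref{lem:hard} with $s=\eps^{1/(\max\{k,m\}-1)}$ and $M=s^{-k}\le\eps^{-2}$. Then $A=s^{\max\{k,m\}-k}\le1$. For $r\ge s$ we have $A/r^m\le r^{-k}$. For $r<s$ we have $A/(\eps r)=s^{1-k}/r\le r^{-k}$. By (i)--(iii), the critical dimension is at most $k$. If $k\ge2$, then $Ms^2/\eps^2=\eps^{-\alpha}$. If $k<2$, use $M=s=1$ instead. For the last claim, replace $k$ by $\min\{k,m\}$, so that $M/\eps^2=\eps^{-\alpha_G}$.
\end{proof}

The following examples show what the profile measures.

\paragraph{Low-dimensional valleys.} Suppose that $\mathrm{dist}(x,Z)\le C\|\nabla F(x)\|$ on $\{F\le F(x_1)\}$, where $Z$ can be covered by $O(r^{-k})$ balls of radius $r$ and $k\ge2$. Then $F$ has critical dimension at most $k$. Indeed, for $r\ge4C\delta$ we use a cover of $Z$ at radius $r/4$, and otherwise (\ref{eq:trivial}) gives $O(r^{-2})$. The set $Z$ may be curved and unknown, and the ambient dimension is arbitrary. One example is $F(x)=G(\Pi x)+\mu\|x\|^2$, with $G$ smooth and bounded below and $\Pi$ an orthogonal projection of rank $k$.

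\paragraph{Bounded sublevel sets.} If $\{F\le F(x_1)\}\subset\R^d$ is bounded, then $k\le d$. Hence MemHess beats $\eps^{-3}$ by a power of $\eps$ on every such objective. Global search may do better still when $d$ is small, because our hard instances have large ambient dimension.

\paragraph{Few near-critical values.} If the $\delta$-critical values lie in $n(\delta)$ intervals of length $\delta$, then $P_F(\delta,r)\le2n(\delta)/r$. Suppose that the sublevel set is bounded. Then $n(\delta)=O(1)$ for convex $F$, and also for real-analytic $F$ by the {\L}ojasiewicz inequality. For $F\in C^p(\R^d)$, Yomdin's theorem \cite{yomdin} gives $n(\delta)=O(\delta^{-d/p})$ as $\delta\to0$. The same algorithm thus recovers the rate $\tilde O(\eps^{-2})$ in the first two cases, and needs $\eps^{-2-o(1)}$ calls on each fixed $C^\infty$ objective.

\section{Conclusion and Future Work}

We have shown that the cost of stochastic second-order optimization is governed by the packing numbers of the near-critical set, through the formula (\ref{eq:C}). Hessian-corrected momentum attains this cost once it is allowed to transport estimates from any earlier iterate.

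Several questions remain. Our bounds differ by logarithms and an arbitrarily small power of $\eps$, and the lower bounds do not track the problem constants. The hard instances have bounded variance, but their sample gradients are not uniformly bounded. Finally, MemHess may store a number of vectors polynomial in $1/\eps$, whereas SGDHess stores only a few. We do not know whether this much memory is necessary.

\appendix
\section{Appendix: Proof of Lemma \ref{lem:hard}}

We first build a block that splits one degenerate critical point into $B$ smaller ones. We then substitute the block into itself $h$ times. Finally, we remove every critical point but the last by a small tilt, and hide the tilts in the noise.

Fix an integer $B$ so large that
\begin{equation}\label{eq:B}
B/20^6\ge(8\cdot10^7B)^{1-\zeta},
\end{equation}
and put $W=100\sqrt B$. Constants $c,C$ depend only on $B$ and may change from line to line. For a unit vector $u$ we write $z_u=\langle z,u\rangle$, and we write $y_+=\max\{y,0\}$.

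\subsection{The building block}

Fix a smooth function $\psi$ that is $0$ on $(-\infty,1]$ and equals $y^2$ on $[2,\infty)$. Put $\psi_\tau(y)=\tau^2\psi(y/\tau)$. This is a smoothing of $y_+^2$ that vanishes for $y\le\tau$. As a function of $(y,\tau)$, the difference $\psi_\tau(y)-y_+^2$ is $O(\tau^2)$ and has gradient $O(\tau)$. The second and third derivatives of $\psi_\tau(y)$ are $O(1)$ and $O(1/\tau)$. Also fix a smooth $b:\R\to[0,1]$ that is $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

Each direction $u$ in the construction has a \emph{depth} $l\ge0$ and a width $\theta_u=\theta2^{-l}$. Here $\theta$ is a small constant depending only on $B$. For a set $U$ of orthonormal directions with distinct depths, define
\[
S_U(z)=\|z\|^2-2\sum_{u\in U}\psi_{\theta_u\|z\|}(z_u),\qquad S_U(0)=0.
\]
This function is homogeneous of degree two. It decreases along each $u\in U$, but equals $\|z\|^2$ at points nearly orthogonal to $U$.

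Let $e_1,\dots,e_{B-1}$ be new orthonormal directions of depth $l$, orthogonal to $U$, and suppose that all depths in $U$ are less than $l$. Put $p_1=0$ and $p_j=4e_{j-1}$ for $2\le j\le B$. Put $U_j=U\cup\{e_j\}$ for $j<B$, and $U_B=U$.

\begin{Lemma}\label{lem:block}
For every $R\in[20,W]$ there is a function $G$ on the unit ball, with $|G|\le C$, such that:
\begin{enumerate}
\item[(a)] $G(x)=S_U(x)$ for $\|x\|\ge1/2$;
\item[(b)] $G(x)=W^{-2}\big(S_{U_j}(Rx-p_j)-4(j-1)\big)$ on the ball $\|Rx-p_j\|\le1$, for $1\le j\le B$;
\item[(c)] $G$ is smooth except at the centers of these $B$ balls. Outside the balls, $\|\nabla G\|\ge c$, and the derivatives of orders at most three have norm at most $C2^l$.
\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{Step 1: a chain of critical points.} Write $z_j=z_{e_j}$ and $c_j=4(e_1+\dots+e_{j-1})$. Choose a $C^1$ function $\phi$ with $\phi(y)\le y^2$, smooth except at $0$, such that
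\[
\phi(y)=y^2\text{ outside }(0,8),\qquad\phi(y)=-y^2\text{ on }[0,1],\qquad\phi(y)=(y-4)^2-4\text{ on }[3,5].
\]
We also require $\phi'<0$ on $(0,4)$ and $\phi'>0$ on $(4,\infty)$. Put $q(y)=y^2-\phi(y)\in[0,68]$.

Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[3,\infty)$. Let $\kappa$ be smooth and non-increasing, equal to $1$ on $[0,10\sqrt B]$ and to $0$ on $[50\sqrt B,\infty)$, with $|\kappa'|\le1/(20\sqrt B)$. Define
\[
Q(z)=\sum_{j<B}q(z_j)\prod_{i<j}\chi(z_i),\qquad
E^\circ(z)=\|z\|^2-\kappa(\|z\|)Q(z)-2\sum_{u\in U}(z_u)_+^2.
\]
We claim that the only critical points of $E^\circ$ are $c_1,\dots,c_B$.

Differentiating $\kappa$ contributes $\lambda z$ to the gradient, where $\lambda=|\kappa'|Q/\|z\|\in[0,1]$. Let $z_\perp$ be the component of $z$ orthogonal to all the $e_j$. Along $u\in U$ the derivative is $(2+\lambda)z_u-4(z_u)_+$. Along any direction $v$ orthogonal to $U$ and to the $e_j$, it is $(2+\lambda)z_v$. Hence $\|(\nabla E^\circ)_\perp\|\ge\|z_\perp\|$.

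Suppose now that $z_\perp=0$. If $\|z\|\ge10\sqrt B$, then some $|z_j|>8$, and $\partial_jE^\circ=(2+\lambda)z_j\ne0$. Otherwise $\kappa=1$ near $z$. If $z_1=\dots=z_{j-1}=4$, then
\[
\partial_jE^\circ=\phi'(z_j)-\chi'(z_j)\cdot(\text{a non-negative quantity}).
\]
This vanishes only for $z_j\in\{0,4\}$. If $z_j=0$, then $\partial_iE^\circ=2z_i$ for all $i>j$. The claim follows by induction on $j$.

Let $\Omega=\{z:\|z\|\le W,\ \min_j\|z-c_j\|\ge1\}$. The derivatives $\partial_jE^\circ$ depend only on $z_1,\dots,z_{B-1}$ and $\|z_\perp\|$, and they do so continuously. By compactness, $\|\nabla E^\circ\|\ge c$ on $\Omega$, uniformly in $U$ and in the dimension.

\emph{Step 2: smoothing.} Let
\[
\omega(z)=\|z\|+\sum_{j\ge2}b(\|z-c_j\|)\big(\|z-c_j\|-\|z\|\big).
\]
The points $c_j$ are at least $4$ apart. Thus $\omega=\|z-c_j\|$ on the unit ball about $c_j$, $\omega=\|z\|$ for $\|z\|\ge W/2$, and $1\le\omega\le C$ on $\Omega$. Obtain $E$ from $E^\circ$ by the replacements
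\[
(z_u)_+^2\ \to\ \psi_{\theta_u\omega(z)}(z_u),\qquad
q(z_j)\ \to\ q(z_j)-2(z_j)_+^2+2\psi_{\theta_{e_j}\omega(z)}(z_j).
\]
The function $q(y)-2y_+^2$ is smooth, so $E$ is smooth except at the $c_j$.

The widths sum to at most $(B+2)\theta$. The replacements therefore change the gradient on $\Omega$ by at most $C\theta$, and for small $\theta$ we still have $\|\nabla E\|\ge c$ there. The reciprocals of the widths sum to at most $C2^l$, which gives the same bound for the derivatives of $E$ on $\Omega$ up to order three. Direct substitution shows that $E=S_U$ for $\|z\|\ge W/2$, and that $E(z)=S_{U_j}(z-c_j)-4(j-1)$ for $\|z-c_j\|\le1$.

\emph{Step 3: folding.} The chain has diameter of order $\sqrt B$. We fold it into a ball of radius $5$ by a change of variables, which cannot create critical points.

For $j\ge2$, the segment $[p_j,c_j]$ lies in $\{z_{j-1}=4\}\cap\mathrm{span}(e_1,\dots,e_{j-1})$. These segments are at distance at least $4$ from each other and from $0$. Choose a smooth function $\xi_j$ of $z_1,\dots,z_{j-1}$ and $\|z\|^2$ that equals $1$ within distance $1$ of the $j$th segment and is supported within distance less than $2$ of it. Let $\Psi_1$ be the time-one flow of the vector field $\sum_{j\ge2}\xi_j(z)(c_j-p_j)$. It translates the unit ball about $p_j$ onto the unit ball about $c_j$. It is the identity for $\|z\|\ge W/2$.

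Next let
\[
\Psi_2(y)=\big(1+(W/R-1)\chi(\|y\|-6)\big)y.
\]
This radial diffeomorphism is the identity for $\|y\|\le7$ and equals $(W/R)y$ for $\|y\|\ge10$. Both maps and their inverses have derivatives up to order three bounded by $C$. These bounds do not depend on the dimension, since only $B-1$ coordinates and the norm are involved. The function $G(x)=W^{-2}E(\Psi_1(\Psi_2(Rx)))$ satisfies (a), (b) and (c).
\end{proof}

We also need a function to end the recursion. Fix a smooth $\omega_0:[0,1]\to[1/4,1]$ that is constant near $0$ and is the identity on $[1/2,1]$. For $v\in U$ and a small absolute constant $\tau_0>0$, define
\[
H_U(x)=\|x\|^2-2\sum_{u\in U}\psi_{\theta_u\omega_0(\|x\|)}(x_u),\qquad T_v(x)=-\tau_0\,x_v\,b(4\|x\|).
\]
We call $T_v$ a \emph{tilt}. The sum $H_U+T_v$ is smooth on the unit ball and equals $S_U$ for $\|x\|\ge1/2$. Moreover,
\begin{equation}\label{eq:leaf}
\|\nabla(H_U+T_v)\|\ge\tau_0/2\qquad\text{on the unit ball.}
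\end{equation}
To see this, first replace each $\psi$ term by $(x_u)_+^2$. For $\|x\|\le1/4$, the derivative along $v$ is then $-2|x_v|-\tau_0$. For $\|x\|\ge1/4$, the gradient without the tilt has norm $2\|x\|\ge1/2$, and the tilt contributes $O(\tau_0)$. Restoring $\psi$ changes the gradient by $O(\theta)$, which proves (\ref{eq:leaf}) for small $\theta$.

\subsection{The objective}

Let $h\ge1$ be the smallest integer with $(8000W^2)^h\ge M$, and put $\nu=20^h$. For $0\le l\le h$, define amplitudes and radii
\[
a_l=C_1\nu\eps s\,W^{2(h-l)},\qquad r_l=\max\{(\nu a_l)^{1/m},\ 20^{-l}s\},
\]
where the constant $C_1\ge1$ is chosen below. Since $20\le W^{2/m}\le W$, we have $r_l/r_{l+1}\in[20,W]$. Using $\eps s\le s^m$ and the minimality of $h$, we also have
\begin{equation}\label{eq:params}
\nu^2a_0\le CA,\qquad r_0\le C,\qquad s/\nu\le r_h\le\sqrt{C_1}\,\nu s.
\end{equation}

We build a $B$-ary tree of balls. Start from the function $a_0\|x\|^2/r_0^2$. The root is the ball of radius $r_0$ about $x_1=0$, with $U=\emptyset$. In general, on a ball of depth $l$ with center $o$, the current function is a constant plus $a_lS_U((x-o)/r_l)$.

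If $l<h$, replace $S_U$ on this ball by the block $G$, using $R=r_l/r_{l+1}$ and $B-1$ new directions orthogonal to all the others. By Lemma \ref{lem:block}(b), this creates $B$ disjoint child balls of the same form, with centers $o+r_{l+1}p_j$ and sets $U_j$. If $l=h$, replace $S_U$ by $H_U$. Call the resulting function $F_0$.

There are $\bar n=B^h-1$ directions in total. Order them recursively: first those inside child $1$, then $e_1$, then those inside child $2$, then $e_2$, and so on. Call them $u_1,\dots,u_{\bar n}$, and number the leaves $0,\dots,\bar n$ in the same order. This ordering has three properties.
\begin{itemize}
\item The center of leaf $t$ lies in $\mathrm{span}(u_1,\dots,u_t)$.
\item If $t\ge1$, then $x_{u_t}\ge3r_h$ on leaf $t$. This is because $x_{e_{j-1}}\ge3r_{l+1}$ on child $j\ge2$ of a ball of depth $l$.
\item If $t<\bar n$, then $u_{t+1}$ belongs to the set $U$ of leaf $t$. The last leaf has $U=\emptyset$.
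\end{itemize}
For $t<\bar n$, let $o_t$ be the center of leaf $t$ and put $V_t(x)=a_hT_{u_{t+1}}((x-o_t)/r_h)$. Let $z=(z_t)$ have independent Bernoulli$(p)$ coordinates. The instance is
\[
f(x,z)=F_0(x)+\sum_{t<\bar n}\frac{z_t}{p}V_t(x),\qquad F=F_0+\sum_{t<\bar n}V_t.
\]

\paragraph{Smoothness.} Each substitution changes the function only on the concentric ball of half the radius, so $F$ is $C^\infty$. At a point whose deepest ball has depth $l$, the $i$th derivative has norm at most $C2^ha_l/r_l^i$. For $2\le i\le m$ this is at most $C$, because $r_l^m\ge\nu a_l$ and $r_l\le C$. The same bound holds for the quadratic outside the root ball. We have $F(0)=0$, $F>0$ outside the root ball, and $|F|\le Ca_0$ inside it. Hence $\Delta\le Ca_0\le CA$.

\paragraph{Gradient.} By Lemma \ref{lem:block}(c) and (\ref{eq:leaf}),
\begin{equation}\label{eq:grad}
\|\nabla F(x)\|\ge c\,a_l/r_l
\end{equation}
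if the deepest ball containing $x$ has depth $l$ and is not the last leaf. The bound holds with $l=0$ outside the root ball. Here $c$ does not depend on $C_1$. The ratio $a_l/r_l$ decreases in $l$, and $a_h/r_h\ge\sqrt{C_1}\,\eps$ by (\ref{eq:params}). We choose $C_1$ so that $\|\nabla F\|\ge4\eps$ outside the last leaf.

\paragraph{Variance.} The $V_t$ have disjoint supports. By (\ref{eq:params}), $\|\nabla V_t\|\le C\nu^2\eps$ and $\|\nabla^2V_t\|\le C\nu^3\eps/s$. Thus (\ref{a:G}) and (\ref{a:H}) hold with constants $C$ when $p=\min\{1,\nu^6\eps^2/s^2\}$. If only (\ref{a:G}) is required, we take $p=\min\{1,\nu^6\eps^2\}$.

\subsection{The profile}

If $\delta\le\eps$, all $\delta$-critical points lie in the last leaf, where $F$ is an isotropic convex quadratic. Their values lie in an interval of length $\delta r_h$. Hence $P_F(\delta,r)\le1+r_h/r\le C/r$, which is (i).

By (\ref{eq:trivial}),
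\begin{equation}\label{eq:Pa}
P_F(\delta,r)\le1+Ca_0/(\delta r),
\end{equation}
which gives (ii).

For (iii), let $\delta\ge\eps$ and $r\ge s$. Suppose first that $r<2r_h$. Then $r_h>s/2$, so $r_h^m=\nu a_h\le C\nu^2\eps r$. It follows that $r^{m-1}\le C\nu^2\eps$. Now (\ref{eq:Pa}) and (\ref{eq:params}) give
\[
P_F(\delta,r)\le1+C\nu^2a_0/r^m\le1+CA/r^m.
\]

Otherwise, let $l$ be the smallest depth with $2r_l\le r$. A ball of depth $l$ contains at most one point of a separated set. If $l=0$, then $P_F(\delta,r)\le1$. If $l\ge1$, we claim that $P_F(\delta,r)\le CW^{2l}$. When $\delta<c\,a_{l-1}/r_{l-1}$, (\ref{eq:grad}) confines the $\delta$-critical points to the $B^l\le W^{2l}$ balls of depth $l$. For larger $\delta$, the claim follows from (\ref{eq:Pa}) and $r_{l-1}\le Wr$.

For $l=1$ this bound is a constant. For $l\ge2$, we have $r_{l-1}>r/2\ge s/2$, which forces $r_{l-1}^m=\nu a_{l-1}$. Then
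\[
W^{2l}=W^2\nu a_0/r_{l-1}^m\le CA/r^m.
\]
This proves (iii).

\subsection{The number of oracle calls}

The next Lemma says that the tilts are the only source of information about new directions.

\begin{Lemma}\label{lem:blind}
Let $\gamma=c\,2^{-h}r_h$ with $c$ small enough, and let
\[
O_n=\{x:|x_{u_i}|<\gamma\text{ for all }i>n\}.
\]
On $O_n$, the value $F_0(x)$ can be computed from $\|x\|$ and $x_{u_1},\dots,x_{u_n}$. Moreover, $O_n$ meets no leaf $t>n$.
\end{Lemma}

\begin{proof}
The second claim holds because $x_{u_t}\ge3r_h$ on leaf $t$.

For the first, call $u_1,\dots,u_n$ \emph{known} and the other directions \emph{unknown}. A point of $O_n$ cannot lie in child $j\ge2$ of a ball unless $e_{j-1}$ is known. Every ball containing $x$ therefore has a known center. We can find the deepest such ball, and the distance from $x$ to its center, from the given data. After recentering and rescaling, the unknown coordinates are at most $\gamma/r_h$ in absolute value.

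If this ball is a leaf, the terms of $H_U$ with unknown $u$ vanish, since $\theta_u\omega_0\ge\theta2^{-h}/4$.

Otherwise, the unknown directions among the $e_j$ form a suffix of the list. The map $\Psi_2$ multiplies its argument by a factor at most $W$ that depends only on the norm. In the flow defining $\Psi_1$, a term with $e_{j-1}$ known depends only on known coordinates and the norm, and it moves only known coordinates. A term with $e_{j-1}$ unknown is supported in $\{z_{j-1}>2\}$, which the trajectory never enters. We can therefore compute the norm and the known coordinates of the image $z\in\Omega$. Its unknown coordinates are at most $W\gamma/r_h\le\theta2^{-h}$ in absolute value.

The terms of $\omega(z)$ that involve an unknown direction vanish, and $\omega(z)\ge1$. Every term of $E(z)$ that involves an unknown coordinate then vanishes too. This is because $\psi_\tau(y)=0$ for $y\le\tau$, and $q(y)-2y_+^2=0$ for $y\le1$.
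\end{proof}

Draw $u_1,\dots,u_{\bar n}$ as a uniformly random orthonormal frame in $\R^d$. Consider an algorithm making $N\le\bar n/(4p)$ calls. We run it against a simulator that keeps a counter $n$, initially $0$.

Outside the root ball, the simulator answers with the known quadratic. Inside, it answers as if the query belonged to $O_n$, using Lemma \ref{lem:blind}. If the query lies in a leaf $t\le n$ with $t<\bar n$, the simulator inspects the bit $z_t$ of the chosen sample. If $t=n$ and this bit is $1$, it reads $u_{n+1}$ and increments $n$. In every case it has the directions it needs to add the term $z_tV_t/p$.

Each increment uses a bit that has not been inspected before. The final counter therefore has expectation at most $Np$, and it reaches $\bar n$ with probability at most $1/4$.

Given the simulated history, each $u_i$ with $i>n$ is uniform on the unit sphere orthogonal to $u_1,\dots,u_n$. For a query or output $x$ with $\|x\|\le r_0$, Chebyshev's inequality gives
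\[
\Pr(|x_{u_i}|\ge\gamma)\le\frac{r_0^2}{\gamma^2(d-\bar n)}.
\]
Take $d\ge\bar n+4\bar n(1+\bar n/p)r_0^2/\gamma^2$, which can be polynomial in $1/\eps$. With probability at least $3/4$, every query and the output then lie either outside the root ball or in the current set $O_n$. Since $O_n$ is open, the simulated answers on this event agree with all derivatives of the true loss. The simulated and true runs thus coincide.

Consequently, with probability at least $1/2$, the output is outside the last leaf and $\|\nabla F(\hat x)\|\ge4\eps$. By averaging, the same holds for some fixed frame.

Finally, $8000W^2=8\cdot10^7B$, so (\ref{eq:B}) gives $B^h/\nu^6\ge M^{1-\zeta}$. Hence
\[
\frac{\bar n}{4p}\ge\frac{B^h}{8\nu^6}\cdot\frac{s^2}{\eps^2}\ge\frac{M^{1-\zeta}s^2}{8\eps^2}.
\]
With the second choice of $p$, the same computation gives $M^{1-\zeta}/(8\eps^2)$. This completes the proof of Lemma \ref{lem:hard}. \qed

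\end{document}
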